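\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\sV}{\mathsf V}
\newcommand{\sH}{\mathsf H}
\newcommand{\sd}{\mathsf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}

\title{Every Change of Variables Is a Bounded Composition of\\ Anisotropic Dilations and Twists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far can a distribution be reshaped by maps that multiply each ray by a single factor? Newman and Leong showed that these \textbf{anisotropic dilations} act transitively on optimal regularizers, but not on distributions. We show that this rigidity disappears after a bounded number of steps. Every Borel bijection of $\R^d$, $d\ge2$, that preserves null sets in both directions equals almost everywhere a composition of fewer than $10^4$ anisotropic dilations and twists, where a twist moves each sphere about the origin by a M\"obius map. The profiles are Borel, and the bound depends on neither the map nor the dimension. In particular, every positive density is exactly the image of any given Gibbs density. The result follows from a Kolmogorov--Arnold theorem for normalizing flows: every such bijection is exactly a bounded composition of affine coupling layers, and every volume-preserving one is a bounded composition of additive coupling layers. No auxiliary coordinates are used. For dilations alone, with continuous profiles and movable centers, we show that $30d+5$ suffice to approximate every density in total variation, while $d$ do not.
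\end{abstract}

\section{Introduction}

One way to design a regularizer for complicated data is to find coordinates in which the data are simple. Suppose an invertible map $T$ with Jacobian $J_T$ carries the data density $p$ to the Gibbs density $p_K=Z_K^{-1}e^{-\|\cdot\|_K}$ of a star body $K$. Then
\begin{equation}\label{eq:energy}
-\log p(z)=\|T(z)\|_K-\log J_T(z)+\log Z_K .
\end{equation}
This formula is useful when $T^{-1}$ and $J_T$ are explicit, so $T$ is usually assembled from elementary maps.

Building on the theory of optimal regularization \cite{LOSC}, Newman and Leong \cite{NL} proposed one such elementary map, the anisotropic dilation
$$\Tcal_g(ru)=g(u)\,ru,\qquad r>0,\quad u\in\mathbb S^{d-1}.$$
Its Jacobian $g(u)^d$ contains no derivative of $g$, so the map makes sense for any positive Borel profile. They proved that one dilation can give a regular distribution any prescribed optimal regularizer. They also showed that the orbits are small, since directional marginals and the shapes of radial laws are preserved, and they asked for interpretable families of maps with more flexibility. This leads to three questions.
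\begin{enumerate}
\item Can dilations be combined with equally simple maps so as to reach every positive density \emph{exactly}?
\item Can the number of steps be bounded independently of the density and the dimension?
\item If only dilations with continuous profiles are allowed, but their centers may move, how many are needed?
\end{enumerate}

A parameter count suggests that the answer to the second question is no. A profile is a function of $d-1$ variables, whereas a density is a function of $d$. For smooth profiles such a count is a real obstruction (Remark~\ref{rem:smooth}). We show that for Borel profiles it is not.

The link to normalizing flows is that $\Tcal_g$ adds a function of the direction to the logarithm of the radius. In log-polar coordinates it is therefore an additive coupling layer \cite{NICE,RealNVP}, and most of the paper concerns such layers.

\subsection{Our Contributions}

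\paragraph{An Exact Superposition Theorem for Coupling Flows}
Fix any splitting $\R^d=\R^a\times\R^b$ with $a,b\ge1$. In Section~\ref{sec:exact} we prove that every volume-preserving transformation of $\R^d$ is a composition of at most $3162$ Borel maps of the forms
$$(x,y)\mapsto(x,\,y+f(x))\qquad\text{and}\qquad(x,y)\mapsto(x+f(y),\,y)$$
(Theorem~\ref{thm:volume}). Every transformation that preserves null sets is a composition of fewer than $10^4$ affine coupling layers (Theorem~\ref{thm:all}). This includes every diffeomorphism of $\R^d$. We have not tried to optimize the constants.

\paragraph{Transitivity of Dilations and Twists}
In Section~\ref{sec:dilations} we deduce the same statement for anisotropic dilations alternating with twists, which preserve the Euclidean norm and are specified by functions of the radius alone (Theorem~\ref{thm:twist}). This answers the first two questions affirmatively.

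\paragraph{Continuous Profiles and Movable Centers}
We answer the third question up to a constant factor. Universal approximation in total variation needs at least $d+1$ dilations, because fewer always preserve a hyperbolic volume, and $30d+5$ suffice (Theorem~\ref{thm:centers}).

\paragraph{Method}
An invertible layer has no empty memory in which to record where a point came from. Section~\ref{sec:digits} uses the remote binary digits of the point as memory, although their contents are unknown. This yields a correction procedure that improves a flow to any accuracy without adding layers. A correction may make the flow much rougher, so we correct two flows alternately until they meet.

\subsection{Related Work}

\paragraph{Expressivity of Flows}
Teshima et al.\ \cite{Teshima} proved that affine coupling flows approximate diffeomorphisms in $L^p$, with no bound on depth. Koehler, Mehta and Risteski \cite{KMR} represented linear maps of positive determinant by boundedly many couplings, and obtained approximation of distributions in Wasserstein distance at constant depth. Further approximation results for distributions appear in \cite{Draxler,ALCZL}. The exact factorization in \cite{Spline} uses updates that are general functions of all the variables, in a number that depends on the map. We know of no earlier exact representation of general nonlinear maps, or of general densities, by measurable affine couplings.

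\paragraph{Superposition and Shuffling}
Kolmogorov's theorem \cite{Kolmogorov} represents multivariate functions exactly by functions of one variable. It uses spare coordinates and non-invertible operations, which a flow does not have. The results closest to ours are those of Ab\'ert and Keleti \cite{AK} and Komj\'ath \cite{Komjath}: every permutation of the plane is a product of $209$, and in fact of five, shears with arbitrary profiles. Those profiles are in general not measurable, since measurable shears preserve area. Theorem~\ref{thm:volume} shows that, modulo null sets, preservation of area is the only obstruction to a measurable version.

\paragraph{Borrowed Techniques}
Computing in registers with unknown contents is the theme of \cite{BC,Catalytic}. Our exchange of digits adapts the three-shear rotation of \cite{Paeth}. The alternating construction is a hands-on form of the category argument of Pettis \cite{Pettis}; compare Kahane's proof of Kolmogorov's theorem \cite{Kahane75}. We also use Anderson's commutator trick \cite{Anderson}, a three-factor lemma from the theory of infinite symmetric groups \cite{Galvin}, and the Fourier method for random images of measures \cite{Kahane85}.

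\section{Preliminaries}

\paragraph{Transformations}
We write $|E|$ for Lebesgue measure and identify sets and maps that agree almost everywhere. A \emph{transformation} is a Borel bijection between conull subsets of $\R^d$ such that it and its inverse preserve null sets. Its Jacobian $J_T>0$ is defined by $|T(E)|=\int_EJ_T$. It is \emph{supported} in $E$ if it is the identity outside $E$. We use two classical facts \cite{Rokhlin}.
\begin{enumerate}
\item[(F1)] Atomless $\sigma$-finite standard measure spaces of equal total mass are isomorphic.
\item[(F2)] Let $\nu$ be a finite measure on a standard space and $\phi$ a real Borel function. Suppose $\phi_\#\nu$ has density $p$ and the conditional measures of $\nu$ given $\phi$ are atomless. Then there is an isomorphism onto the planar region $\{(t,s):0<s<p(t)\}$ whose first component is $\phi$.
\end{enumerate}
The operator $U_Th=(h\circ T)J_T$ is a surjective isometry of $L^1(\R^d)$. Write $T_n\Rightarrow T$ if $U_{T_n}h\to U_Th$ in $L^1$ for every $h$. This convergence is metrizable. The two standard lemmas of this section are proved in the Appendix.

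\begin{lemma}[Convergence]\label{lem:conv}
If $T_n\to T$ and $J_{T_n}\to J_T$ locally in measure, then $T_n\Rightarrow T$. Composition and inversion are continuous for $\Rightarrow$. If $T_n\Rightarrow T$, then $T_n\to T$ locally in measure, and $(T_n)_\#Q\to T_\#Q$ in total variation for every absolutely continuous distribution $Q$.
\end{lemma}

\paragraph{Shears and Flows}
Write $z=(x,y)\in\R^a\times\R^b$. A \emph{shear} of type $\sV$ is a map $(x,y)\mapsto(x,y+f(x))$, and one of type $\sH$ is a map $(x,y)\mapsto(x+f(y),y)$. The Borel function $f$ is its \emph{profile}. An \emph{affine coupling layer} may also multiply the updated coordinates by positive functions of the other block. Consecutive shears of the same type merge into one.

A \emph{flow} is a list of shears, and we use the same letter for their composition. Its \emph{type} is the word formed by their types. We use the palindromes
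$$\mathsf w=(\sV\sH)^{10}\sV,\qquad \mathsf r=\sV\sH\sV\,\mathsf w\,\sV\sH\sV,\qquad \mathsf W=\mathsf w\,\mathsf r\,\mathsf w .$$
After merging, they have $21$, $25$ and $65$ letters. A map defined on $E$ is \emph{realized by $n$ shears} if it agrees on $E$ with a composition of at most $n$ shears.

\paragraph{Dyadic Cubes}
For $k\in\Z$, a \emph{$k$-cube} is a set $2^{-k}(i+[0,1)^d)$ with $i\in\Z^d$, and likewise in $\R^a$ and $\R^b$. A \emph{unit cube} is a $0$-cube. Displacements are measured in the maximum norm, and $\mathbf 1$ is the all-ones vector.

A flow is \emph{$k$-simple} if its profiles are bounded, constant on $k$-cubes, and have coordinates in $2^{-k}\Z$. It is \emph{simple} if this holds for some $k$. A \emph{$k$-rearrangement} is an injection, defined on a finite union of $k$-cubes, that translates each of them onto a $k$-cube. Finally, put
$$\sd_k^E(F,G)=\bigl|\{z\in E: F(z)\text{ and }G(z)\text{ lie in different }k\text{-cubes}\}\bigr|.$$
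This quantity satisfies the triangle inequality and is nondecreasing in $k$.

\begin{lemma}[Discretization]\label{lem:disc}
Let $E$ be a finite union of unit cubes and $\Phi:E\to\R^d$ a volume-preserving injection. For all $m\ge0$ and $\eps>0$ there are $p\ge m$ and a $p$-rearrangement $\varphi$ of $E$ with $\sd_m^E(\Phi,\varphi)<\eps$.
\end{lemma}

\section{Correcting a Flow Without Adding Layers}\label{sec:digits}

We modify a given flow in two ways. Uniformly small changes of the profiles permute points over short distances. Large changes on small sets move a small fraction of the points over long distances.

\subsection{Short-Range Corrections}

Let $A$ be an $l$-simple flow with profiles $f_j$, regarded as functions on $\R^d$. Let $A_{[j]}$ be the composition of its first $j$ shears. An $l$-cube $Q$ is \emph{stable} for $A$ if, for every $j$, the profile $f_j$ is constant on the union of $A_{[j-1]}(Q)$ and its $3^d-1$ neighboring $l$-cubes.

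\begin{lemma}[Permuting Inside Cubes]\label{lem:short}
Let $l<m$ be integers and let $A$ be an $l$-simple flow of type $\mathsf w$. Let $E$ be a finite union of stable $l$-cubes, and let $\pi$ be an $m$-rearrangement of $E$ that maps each of these cubes onto itself. For every $\eps>0$ there is a simple flow $A'$ of type $\mathsf w$ with $\sd_m^E(A',A\circ\pi)<\eps$ whose profiles differ from those of $A$ by at most $2^{1-l}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Registers.}
Put $n=2^{m-l}$. The \emph{address} of a real number $t$ is $\lfloor2^lt\rfloor$, and its \emph{digit} is $\lfloor2^mt\rfloor\bmod n$. A point $(x,y)$ thus has an address $(u,v)\in\Z^a\times\Z^b$, which we identify with its $l$-cube, and digits $(\alpha,\beta)\in W:=\Z_n^a\times\Z_n^b$. In each $l$-cube $Q\subset E$, the map $\pi$ acts on digits by a permutation $\pi_Q$ of $W$.

A \emph{register} is a block of $s$ consecutive binary places of $x_1$ or $y_1$. If the block ends at place $p$ of the coordinate $t$, it holds $\lfloor2^pt\rfloor\bmod2^s$. Each register is immediately preceded by a \emph{guard} block of $h$ places. All these blocks are disjoint and come after place $m$.

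To add $c$ to a register, represent $c$ in $\{0,\dots,2^s-1\}$ and add $2^{-p}c$ to the coordinate. This raises the guard by at most one, and changes nothing else unless the guard overflows. Adding multiples of $2^{-m}$ to a coordinate changes no register or guard.

An \emph{instruction} of type $\sV$ adds to $y$, or to some registers of $y$, amounts that depend only on $x$. Type $\sH$ is symmetric. Each instruction is a shear. We use $27$ instructions, so no overflow occurs if every guard starts below $2^h-27$.

Choose finite sets $\mathcal U\subset\Z^a$ and $\mathcal V\subset\Z^b$ such that $\mathcal U\times\mathcal V$ contains $A_{[7]}(Q)$ and $A_{[14]}(Q)$ for all $Q\subset E$. Let $\Omega=W^{\mathcal U\times\mathcal V}$, a finite abelian group. The maps $Q\mapsto A_{[7]}(Q)$ and $Q\mapsto A_{[14]}(Q)$ are injective, so there is a permutation $\Pi$ of $\Omega$ with
\begin{equation}\label{eq:Pi}
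(\Pi\omega)_{A_{[14]}(Q)}=\pi_Q\bigl(\omega_{A_{[7]}(Q)}\bigr)\qquad\text{for all }\omega\in\Omega,\ Q\subset E.
\end{equation}
Let $M$ be a power of two, and allocate the following arrays of registers:
$$\text{in }x:\quad\zeta\in\Z_n^b,\ \ \xi\in W^{\mathcal U},\ \ r\in\Z_M^\Omega;\qquad
\text{in }y:\quad w=(w',w'')\in W,\ \ \eta\in\Omega,\ \ r'\in\Z_M^\Omega .$$
Let $\mu(r)\in\Omega$ be the index of a largest entry of $r$, with ties broken in a fixed way. Call $z\in E$ \emph{good} if its array $r$ has a unique largest entry and all its guards are below $2^h-27$. Binary places are independent and uniform. Taking first $M$ and then $h$ large, the points that are not good therefore have measure less than $\eps$.

\textbf{Step 2: Exchanging a digit with a register.}
Representing $\zeta$ in $\{0,\dots,n-1\}^b$, consider the three instructions
$$y\me2^{-m}\zeta;\qquad\zeta\pe\beta;\qquad y\pe2^{-m}\bigl((n-1)\mathbf 1-\zeta\bigr).$$
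Here and below, each symbol denotes its current value. In terms of the initial values, the first instruction changes $\lfloor2^my\rfloor$ from $nv+\beta$ to $nv+\beta-\zeta$. The second puts $\beta$ in the register. The third changes $\lfloor2^my\rfloor$ to $nv+(n-1)\mathbf 1-\zeta$.

This routine, denoted $\mathrm{Ex}(\beta,\zeta)$, thus maps $(\beta,\zeta)$ to $((n-1)\mathbf 1-\zeta,\beta)$. It moves the address by at most one in each coordinate and then restores it. Running it backwards with opposite signs gives a routine $\mathrm{Ex}^{-1}(\beta,\zeta)$ that maps $(\beta,\zeta)$ to $(\zeta,(n-1)\mathbf 1-\beta)$, with the same effect on the address. Both have type $\sV\sH\sV$. The routines $\mathrm{Ex}^{\pm1}(\alpha,w')$, of type $\sH\sV\sH$, are defined symmetrically.

\textbf{Step 3: The program.}
The $j$th shear of $A'$ is the $j$th shear of $A$ merged with the instructions labeled $j$ below. Odd labels have type $\sV$ and even labels have type $\sH$. The symbols $u,v$ denote the current addresses of $x,y$, and an instruction that meets an address outside $\mathcal U$ or $\mathcal V$ does nothing. The indices $i$ and $i'$ run over all of $\mathcal U$ and $\mathcal V$. The linear map $R_\eta$ of $\Z_M^\Omega$ moves the entry with index $\omega$ to the index $\Pi(\omega+\eta)-\eta$.
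\begin{center}
\begin{tabular}{ll}
Load & (1--3) $\mathrm{Ex}(\beta,\zeta)$;\quad (4--6) $\mathrm{Ex}(\alpha,w')$;\quad (6) $\zeta\me w''$;\quad (7) $w''\pe\zeta$.\\[3pt]
Store & (7) $w\me\xi_u$;\quad (8) $\xi_i\pe w-\eta_{i,v}$;\quad (9) $\eta_{i,i'}\pe\xi_i$.\\[3pt]
Permute & (9) $\eta\me\mu(r)$;\quad (10) $r\pe(R_\eta^{-1}-I)r'$;\quad (11) $r'\pe r$;\\
& (12) $r\pe(R_\eta-I)r'$;\quad (13) $\eta\pe\mu(r)$.\\[3pt]
Fetch & (13) $\eta_{i,i'}\me\xi_i$;\quad (14) $\xi_i\pe\eta_{i,v}-w$;\quad (15) $w\pe\xi_u$.\\[3pt]
Unload & (15) $w''\me\zeta$;\quad (16) $\zeta\pe w''$;\\
& (16--18) $\mathrm{Ex}^{-1}(\alpha,w')$;\quad (19--21) $\mathrm{Ex}^{-1}(\beta,\zeta)$.
\end{tabular}
\end{center}
Each layer receives at most two instructions, and each instruction moves points by less than $2^{-l}$. Only finitely many binary places after the point are involved. Hence $A'$ is simple and its profiles satisfy the stated bound.

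\textbf{Step 4: Verification.}
Follow a good point $z\in Q$ with digits $w_0$. By induction on $j$, after $j$ layers it lies in $A_{[j]}(Q)$, or in a neighboring cube if an exchange is in progress. Indeed, by stability each shear of $A$ contributes the same translation as it does along the trajectory of $Q$. That translation has coordinates in $2^{-l}\Z$, so it changes no digit, register or guard. We may therefore compute with the instructions alone.

After Load we have $w=w_0$. In Store, the addresses read at layers $7$ and $8$ form the pair $(u,v)=A_{[7]}(Q)$. The three instructions produce $w=w_0-\xi_u$, then $\xi_u=w_0-\eta_{u,v}$, and then $\eta_{u,v}=w_0$.

Let $\eta_0,r_0,r_0'$ be the values at the start of Permute. Put $\eta_1=\eta_0-\mu(r_0)$ and $R=R_{\eta_1}$. Layers $10$, $11$ and $12$ produce in turn
$$r=r_0+(R^{-1}-I)r_0',\qquad r'=r_0+R^{-1}r_0',\qquad r=Rr_0 .$$
Since $r_0$ has a unique largest entry,
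$$\mu(Rr_0)=\Pi\bigl(\mu(r_0)+\eta_1\bigr)-\eta_1=\Pi(\eta_0)-\eta_1 .$$
Thus Permute ends with $\eta=\Pi(\eta_0)$.

In Fetch, the addresses read at layers $14$ and $15$ form the pair $(u,v)=A_{[14]}(Q)$. If $c$ is the value of $\eta_{u,v}$ at the start of Fetch, the instructions produce $\eta_{u,v}=c-\xi_u$, then $\xi_u=c-w$, and then $w=c$. By \eqref{eq:Pi}, $c=\pi_Q(w_0)$. Unload transfers this value to the digits. So $A'(z)$ has address $A(Q)$ and digits $\pi_Q(w_0)$, as does $A(\pi(z))$.
\end{proof}

\begin{corollary}[Approximation by 21 Shears]\label{cor:approx}
Let $p\ge0$ and let $\varphi$ be a $p$-rearrangement with domain $E$. For every $\eps>0$ there is a simple flow $C$ of type $\mathsf w$ with $\sd_p^E(C,\varphi)<\eps$.
\end{corollary}

\begin{proof}
After conjugation by an integer translation, $E\cup\varphi(E)$ lies in a single $l$-cube for some $l<0$. Extend $\varphi$ to a permutation of the $p$-cubes in it. Apply Lemma~\ref{lem:short} to the flow with zero profiles, for which every cube is stable.
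\end{proof}

\subsection{Long-Range Corrections}

\begin{lemma}[Rerouting]\label{lem:long}
Let $p\ge k\ge0$ and let $A$ be a $k$-simple flow of type $\mathsf r$. Let $X\subset\R^a$ and $Y\subset\R^b$ be unions of $p$-cubes that are $2^{-k}$-periodic in each coordinate, and put
$$\Gamma=(X\times\R^b)\cup(\R^a\times Y).$$
Let $\theta$ be a $p$-rearrangement whose domain $E$ and image lie in $\Gamma$. For all $L,\eps>0$ there is a simple flow $A'$ of type $\mathsf r$ with $\sd_p^E(A',\theta)<\eps$ whose profiles agree with those of $A$ on $[-L,L)^a\setminus X$ and $[-L,L)^b\setminus Y$.
\end{lemma}

\begin{proof}
Enlarge $L$ to an integer with $E\cup\theta(E)\subset[-L,L)^d$. Call the arguments in $[-L,L)^a\setminus X$ and $[-L,L)^b\setminus Y$ \emph{frozen}. We keep the profiles of $A$ there and redefine them at all other arguments. Let $\Lambda\ge2L$ be an integer, and let $\tau$ be translation by $\Lambda\mathbf 1$.

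At unfrozen arguments, let the first profile be $2L\mathbf 1$ and the next two be $\Lambda\mathbf 1$. Let $F$ be the resulting first shear, and take $(x,y)\in E$. If $x\in X$, then $F$ moves $y$ out of $[-L,L)^b$. Otherwise $y\in Y$, and $F$ keeps it in $Y$ by periodicity. In both cases the new $y$ is not frozen. So the second shear adds $\Lambda\mathbf 1$ to $x$, and then the third adds $\Lambda\mathbf 1$ to $y$. The first three shears thus act on $E$ as $\tau F$.

In the same way, define the last three shears so that the inverse of their composition acts on $\theta(E)$ as $\tau G$. The shears $F$ and $G$ are $p$-simple and do not depend on $\Lambda$.

Apply Corollary~\ref{cor:approx} to the $p$-rearrangement $G\theta F^{-1}$ of $F(E)$, obtaining a flow $C$. At unfrozen arguments, give the middle $21$ shears the profiles of $\tau C\tau^{-1}$. The profiles of $C$ are bounded, so for large $\Lambda$ the trajectories of $\tau F(E)$ through these shears meet no frozen argument. Outside a set of measure less than $\eps$, a point of a $p$-cube $q\subset E$ therefore arrives in $\tau G\theta(q)$. The last three shears map this cube onto $\theta(q)$.
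\end{proof}

\subsection{Combining the Corrections}

In the next result, the accuracy required at the start depends only on the resolution of the given flow and the size of the permitted change. The accuracy obtained is arbitrary.

\begin{proposition}[Correction at Fixed Depth]\label{prop:correct}
For all $k\ge0$ and $\delta\in(0,1]$ there are an integer $l=l(k,\delta)\ge0$ and a number $\kappa=\kappa(k,\delta)>0$ with the following property. Let $A$ be a $k$-simple flow of type $\mathsf W$, let $E$ be a finite union of unit cubes, and let $\Phi:E\to\R^d$ be a volume-preserving injection with $\sd_l^E(A,\Phi)<\kappa$. Then for all $m,L,\eps>0$ there is a simple flow $A'$ of type $\mathsf W$ such that
\begin{enumerate}
\item[(a)] $\sd_m^E(A',\Phi)<\eps$;
\item[(b)] at arguments of norm less than $L$, each profile of $A'$ is within $\delta$ of that of $A$, except on a $1$-periodic set of density at most $\delta$.
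\end{enumerate}
\end{proposition}

\begin{proof}
Choose an integer $t$ with $(2d+2)2^{-t}\le\delta$, and set $l=k+t$ and $\kappa=2^{-t-ld}$. Call an $l$-cube \emph{outer} if it touches the boundary of its $k$-cube, and \emph{inner} otherwise. Inner cubes are stable for every $k$-simple flow.

Let $Y$ be the union of the outer cubes of $\R^b$. Let $X$ be the union of the outer cubes of $\R^a$ with the set $\{x:2^lx_1\bmod1<2^{-t}\}$. Both have density at most $\delta$. The set $\Gamma$ of Lemma~\ref{lem:long} contains every outer cube of $\R^d$ and meets every inner cube in measure $\kappa$. It is invariant under $k$-simple shears.

By Lemma~\ref{lem:disc}, after increasing $m$ we may assume that $m\ge l+t$ and that $\Phi$ is an $m$-rearrangement. It suffices to obtain (a) with $7\eps$ in place of $\eps$.

\textbf{Step 1: Sorting.}
Call an $m$-cube $q\subset E$ \emph{regular} if $\Phi(q)$ and $A(q)$ lie in the same $l$-cube. The irregular cubes have total measure less than $\kappa$. We construct permutations $\pi,\rho$ of the $m$-cubes, which preserve every $l$-cube and are trivial on outer cubes, such that each $q\subset E$ satisfies one of
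\begin{enumerate}
\item[(i)] $\pi(q)\cap\Gamma=\emptyset$ and $\rho\Phi(q)=A\pi(q)$;
\item[(ii)] $\pi(q)\subset\Gamma$ and $\rho\Phi(q)\subset\Gamma$.
\end{enumerate}
Fix an inner cube $Q$. Let $\pi$ send as many regular cubes of $Q$ as possible into $Q\setminus\Gamma$, and define $\rho$ on their $\Phi$-images by (i). If they fill $Q\setminus\Gamma$, then any extensions of $\pi$ to $Q$ and of $\rho$ to $A(Q)$ send all remaining cubes into $\Gamma$. If they do not, then the remaining cubes of $E\cap Q$ are irregular, and the remaining cubes of $\Phi(E)\cap A(Q)$ are images of irregular cubes. Each of these families has measure less than $\kappa$, so it can be sent into $\Gamma$. Since outer cubes lie in $\Gamma$, every $q$ not covered by (i) satisfies (ii).

\textbf{Step 2: The two ends.}
Write $A=A_3A_2A_1$, with factors of types $\mathsf w,\mathsf r,\mathsf w$. Let $E'$ be the union of the inner cubes in a large box containing $E\cup\Phi(E)$. Apply Lemma~\ref{lem:short} to $A_1$ and to $A_3^{-1}$. We obtain flows $A_1'$ and $A_3'$, with profiles changed by at most $2^{1-l}\le\delta$, such that
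\begin{equation}\label{eq:ends}
\sd_m^{E'}(A_1',A_1\pi)<\eps,\qquad\sd_m^{E'}\bigl((A_3')^{-1},A_3^{-1}\rho\bigr)<\eps .
\end{equation}
For $m$-cubes $q\subset E$, put $P_q=A_1'(q)$ and $P_q'=(A_3')^{-1}\Phi(q)$. These are unions of $p$-cubes for some $p\ge m$, each of measure $|q|$. It remains to modify $A_2$ so that it sends most of $P_q$ into $P_q'$.

We claim that $\sum|P_q\setminus\Gamma|<2\eps$, where the sum is over cubes of kind (ii). Those lying in inner cubes contribute less than $\eps$, by \eqref{eq:ends}. For the others, note that the displacements of $A_1'$ are bounded independently of the box. If the box is large, $A_1(E')$ therefore contains every inner cube that meets $A_1'(E)$. By \eqref{eq:ends}, $A_1'(E')$ covers $A_1(E')$ up to measure less than $\eps$. So the points of outer cubes of $E$ that land in inner cubes have measure less than $\eps$. This proves the claim, and the same argument applies to the sets $P_q'$.

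\textbf{Step 3: The middle.}
For each $q$ of kind (ii), match as many $p$-cubes of $P_q\cap\Gamma$ as possible with $p$-cubes of $P_q'\cap\Gamma$. This defines a $p$-rearrangement $\theta$, and the unmatched parts of these $P_q$ have total measure less than $4\eps$. Apply Lemma~\ref{lem:long} to $A_2$ and $\theta$ to get $A_2'$. Take $L$ so large that $[-L,L)^d$ also contains the trajectories of $A_1\pi(E)$ through $A_2$. Then $A'=A_3'A_2'A_1'$ satisfies (b), and cubes of kind (ii) contribute less than $5\eps$ to $\sd_m^E(A',\Phi)$.

If $q$ is of kind (i), the trajectory of $A_1\pi(q)$ avoids $\Gamma$ and so meets only unchanged values of the profiles. Hence
$$A_2'A_1\pi(q)=A_2A_1\pi(q)=A_3^{-1}\rho\Phi(q).$$
By \eqref{eq:ends} and preservation of volume, both $\sum|P_q\setminus A_1\pi(q)|$ and $\sum|A_3^{-1}\rho\Phi(q)\setminus P_q'|$ are less than $\eps$, the sums being over kind (i). So these cubes contribute less than $2\eps$.
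\end{proof}

\section{Exact Factorization}\label{sec:exact}

\subsection{Two Flows That Meet}

Let $\Sigma=\R^a\times[0,1)^b$, and enumerate its unit cubes as $I_1,I_2,\dots$. Their projections onto $\R^a$ are disjoint.

\begin{proposition}[Cube-Preserving Maps]\label{prop:strip}
Every volume-preserving bijection $T$ of $\Sigma$ that preserves each $I_s$ is realized by $129$ shears.
\end{proposition}

\begin{proof}
Put $E_s=I_1\cup\dots\cup I_s$ and $\delta_s=2^{-s}$. We construct simple flows $A_s,B_s$ of type $\mathsf W$, with $A_s$ being $k_s$-simple, such that
\begin{equation}\label{eq:induct}
\sd^{E_s}_{\max\{s,\,l(k_s,\delta_s)\}}(A_s,B_sT)<\min\{\delta_s,\kappa(k_s,\delta_s)\}.
\end{equation}
Start with $E_0=\emptyset$ and zero profiles. Given stage $s$, let $B_s$ be $k$-simple with $k\ge0$, and put $l=l(k,\delta_s)$ and $\kappa=\kappa(k,\delta_s)$. We make three changes, using Proposition~\ref{prop:correct} with $\delta=\delta_s$ and $L=s+1$.

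First, correct $A_s$ toward $B_sT$. This gives a simple flow $A'$ with $\sd_l^{E_s}(A',B_sT)<\kappa/2$.

Second, we add the cube $I_{s+1}$. By Lemma~\ref{lem:disc} and Corollary~\ref{cor:approx}, some simple flow $C$ of type $\mathsf w$ satisfies $\sd_l^{I_{s+1}}(C,T)<\kappa/2$. Choose an integer $L'>s$ such that $[-L',L')^d$ contains the trajectories of $E_s$ through $A'$ and $B_s$. Let $\tau$ be translation by $\Lambda\mathbf 1$, for a large integer $\Lambda$. In both flows, set the first profile to $\Lambda\mathbf 1$ on the projection of $I_{s+1}$. Change the other profiles only outside $[-L',L')^a$ or $[-L',L')^b$. There the second profile becomes $\Lambda\mathbf 1$ and the later ones become zero, except that the last $21$ profiles of $A'$ become those of $\tau C\tau^{-1}$.

Call the resulting flows $A_{s+1}$ and $B'$. They are unchanged on $E_s=T(E_s)$, and for large $\Lambda$ they act on $I_{s+1}$ as $\tau C$ and $\tau$. Thus $\sd_l^{E_{s+1}}(A_{s+1},B'T)<\kappa$, and $B'$ is still $k$-simple.

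Third, correct $B'$ toward $A_{s+1}T^{-1}$ on $E_{s+1}$. The flow $A_{s+1}$ is now fixed, so we may choose the accuracy to obtain \eqref{eq:induct} at stage $s+1$.

On any bounded set, for large $s$, each profile changes at stage $s$ by at most $2^{-s}$ outside a set of measure $O(2^{-s})$. By the Borel--Cantelli lemma, the profiles converge almost everywhere to Borel functions, which define flows $A,B$ of type $\mathsf W$. By Lemma~\ref{lem:conv}, $A_s\to A$ and $B_s\to B$ locally in measure. Then \eqref{eq:induct} gives $A=BT$ on $\Sigma$. After merging, $B^{-1}A$ has $65+65-1$ shears.
\end{proof}

Call an infinite union of unit cubes \emph{thin} if either its projection onto $\R^a$ or its projection onto $\R^b$ is finite-to-one on cubes.

\begin{lemma}[Maps onto the Strip]\label{lem:thin}
Every volume-preserving bijection of $\Sigma$ is realized by $261$ shears. Every volume-preserving bijection from a thin set onto $\Sigma$ is realized by $265$ shears.
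\end{lemma}

\begin{proof}
Let $R$ be such a bijection of $\Sigma$, and put $c_{st}=|I_s\cap R^{-1}I_t|$. Using hyperplanes orthogonal to the $x_1$-axis, cut each $I_s$ into slabs $S_{st}$ of volume $c_{st}$, and each $I_t$ into slabs $S'_{st}$ of volume $c_{st}$. The map $\Psi$ that translates each $S_{st}$ onto $S'_{st}$ is realized by three shears: give the slabs disjoint $y$-ranges, translate them in $x$, and bring them back. By (F1), some cube-preserving, volume-preserving bijection $C$ maps each $I_s\cap R^{-1}I_t$ onto $S_{st}$. Then $C'=RC^{-1}\Psi^{-1}$ is also cube-preserving, so $R=C'\Psi C$ is realized by $129+3+129$ shears.

It remains to map a thin set onto $\Sigma$ by four shears. We use integer-valued profiles. If the projection onto $\R^a$ is finite-to-one on cubes, an inductively chosen $\sV$ shear gives the cubes distinct $y$-addresses. An $\sH$ shear then makes their $x$-addresses run through $\Z^a$ once each, and a $\sV$ shear moves them to $\Sigma$. In the other case, a preliminary $\sH$ shear makes the $x$-addresses distinct.
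\end{proof}

\subsection{Volume-Preserving Transformations}

So far we have no control of a flow outside the set on which it realizes a map. Commutators provide it.

\begin{theorem}[Exact Factorization into Shears]\label{thm:volume}
For all $a,b\ge1$, every volume-preserving transformation of $\R^a\times\R^b$ is a composition of at most $3162$ shears.
\end{theorem}

\begin{proof}
Let $E_1$ and $E_2$ be the unions of the unit cubes whose addresses $(i,j)\in\Z^a\times\Z^b$ satisfy $\|j\|_\infty\le\|i\|_\infty$ and $\|i\|_\infty\le\|j\|_\infty$, respectively. They are thin and cover $\R^d$, and $E_0=E_1\cap E_2$ has infinite measure. All maps in this proof preserve volume.

Suppose first that $T$ is supported in $E_1$. Let $\sigma$ be the $\sH$ shear that adds $1/y_1$ to $x_1$ when $y\in(0,1)^b$, and is the identity otherwise. The set $O=\{z\in\Sigma:0\le x_1<1/y_1\}$ has infinite measure, and the sets $\sigma^n(O)$, $n\in\Z$, partition $\Sigma$. Choose a thin set $E\supset E_1$ with $|E\setminus E_1|=\infty$. By (F1) and Lemma~\ref{lem:thin}, some flow $F$ of $265$ shears maps $E_1$ onto $O$. Then $S=FTF^{-1}$ is supported in $O$.

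Consider the bijection of $\Sigma$ that equals $\sigma^nS\sigma^{-n}$ on $\sigma^n(O)$ for $n\ge0$, and is the identity elsewhere. Realize it by a flow $G$ of $261$ shears. Since $G$ preserves $\Sigma$ and $\sigma$ is supported in $\Sigma$, the commutator $G\sigma G^{-1}\sigma^{-1}$ is the identity outside $\Sigma$. On $\Sigma$ it equals $S$. Hence
$$T=F^{-1}G\sigma G^{-1}\sigma^{-1}F$$
on all of $\R^d$, a product of $2\cdot265+2\cdot261+2=1054$ shears. The same holds for maps supported in $E_2$.

Now let $T$ be arbitrary. The set $T(E_0)$ meets $E_1$ or $E_2$ in infinite measure. The two cases are symmetric, so assume the first, and put $N=E_2\setminus E_1$. Then $|E_1\setminus T(N)|=\infty$. By (F1), some $G_1$ supported in $E_1$ maps $T(N)\cap E_1$ into $E_0$, leaving a part of $E_0$ of infinite measure uncovered. Now $G_1T(N)$ and $N$ are subsets of $E_2$ with complements of infinite measure. So there is a $G_2$ supported in $E_2$ such that $G_2G_1T$ is the identity on $N$, that is, supported in $E_1$. Thus $T$ is a product of three maps of the kind already treated.
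\end{proof}

\subsection{Arbitrary Jacobians}

Let $\nu$ be a $\sigma$-finite measure equivalent to Lebesgue measure. Call a Borel function $\phi$ \emph{standard for $\nu$} if it is the first component of an isomorphism from $(\R^d,\nu)$ onto the half-plane $\R\times(0,\infty)$. We use the following sufficient condition.
\begin{enumerate}
\item[($*$)] There are a Borel function $\chi$ and a countable Borel partition $\{Z_i\}$ of $\R^d$ such that each $(\phi,\chi)_\#(\nu|_{Z_i})$ is absolutely continuous on $\R^2$, and the densities of the measures $\phi_\#(\nu|_{Z_i})$ sum to $+\infty$ almost everywhere.
\end{enumerate}
To see that it suffices, subdivide so that each $Z_i$ has finite measure. Given $\phi$, the conditional law of $\chi$ is absolutely continuous, so the conditional measures are atomless. Apply (F2) to each piece and stack the resulting regions.

A log-Jacobian may be injective, and hence far from standard. It is nevertheless the sum of two standard functions.

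\begin{lemma}[Splitting the Log-Jacobian]\label{lem:split}
For every transformation $T$ we can write $\log J_T=\phi+\psi$, where $\phi$ is standard for $\mathrm dz$ and $\psi$ is standard for $e^\phi\mathrm dz$.
\end{lemma}

\begin{proof}
Let $G_{n,i}$ be independent standard Gaussian vectors in $\R^2$, and define
$$\gamma(t)=(\gamma_1(t),\gamma_2(t))=\sum_{n\ge0}2^{-n}G_{n,\lfloor16^nt\rfloor},\qquad t\in[0,1).$$
Fix a real Borel function $h$, and let $\lambda$ be the image of Lebesgue measure on $[0,1)$ under $(h,0)-\gamma$. For $s\ne t$, let $n(s,t)$ be the first $n$ with $\lfloor16^ns\rfloor\ne\lfloor16^nt\rfloor$. The coordinates of $\gamma(s)-\gamma(t)$ are independent centered Gaussians of variance at least $2\cdot4^{-n(s,t)}$. Therefore
$$\mathbb E\int_{\R^2}|\widehat\lambda(\omega)|^2\,\mathrm d\omega\le\iint\!\int e^{-4^{-n(s,t)}\|\omega\|_2^2}\,\mathrm d\omega\,\mathrm ds\,\mathrm dt\le\pi\sum_{n\ge1}4^n16^{1-n}<\infty .$$
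So almost surely $(h,0)-\gamma$ has an absolutely continuous law, and taking $h=0$, so does $\gamma$.

The random density of $\gamma_1$ has a Gaussian density as its mean. By the law of large numbers and Fubini's theorem, the densities $p_i$ of independent copies of $\gamma_1$ almost surely satisfy $\sum_ip_i=\infty$ almost everywhere.

Split $\R^d$ into two sets of infinite measure. At least one has an image of infinite measure under $T$. Hence $\R^d$ can be partitioned into sets $Z_i$ and $Z_i'$, $i\ge1$, with $|Z_i|=|T(Z_i')|=1$. Identify each $(Z_i,\mathrm dz)$ and each $(Z_i',J_T\,\mathrm dz)$ with $[0,1)$, and place an independent copy of $\gamma$ on each. Define
$$(\phi,\psi)=(\gamma_1,\ \log J_T-\gamma_1)\text{ on }Z_i,\qquad(\phi,\psi)=(\log J_T-\gamma_1,\ \gamma_1)\text{ on }Z_i'.$$
Almost surely, both functions satisfy the absolute continuity in ($*$) with $\chi=\gamma_2$, since this property is unaffected by passing to an equivalent measure. The densities of $\phi$ on the sets $Z_i$ have infinite sum. On $Z_i'$ we have $e^\phi\mathrm dz=e^{-\psi}J_T\,\mathrm dz$, so the densities of $\psi$ there have the form $e^{-t}p_i(t)$ and also have infinite sum. Fix any outcome with these properties.
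\end{proof}

\begin{theorem}[Exact Factorization of All Transformations]\label{thm:all}
Let $D$ be a transformation such that $\log J_D$ is standard for $\mathrm dz$. Every transformation $T$ can be written as
$$T=M_2\,D\,M_1\,D\,M_0$$
with $M_0,M_1,M_2$ volume-preserving. In particular, for all $a,b\ge1$, every transformation of $\R^a\times\R^b$ is a composition of at most $9488$ affine coupling layers. All of them are shears, except for two copies of $(x,y)\mapsto(e^{y_1}x,y)$.
\end{theorem}

\begin{proof}
Take $\phi,\psi$ from Lemma~\ref{lem:split}. Since $\phi$ and $\log J_D$ are both standard, $\phi=\log J_D\circ M_0$ for some volume-preserving $M_0$. The map $T_1=DM_0$ has Jacobian $e^\phi$, so it carries $e^\phi\mathrm dz$ to $\mathrm dz$. Thus $\psi\circ T_1^{-1}$ is standard for $\mathrm dz$, and equals $\log J_D\circ M_1$ for some volume-preserving $M_1$. Now $DM_1T_1$ has Jacobian $e^{\phi+\psi}=J_T$, so $M_2=T(DM_1T_1)^{-1}$ preserves volume.

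The map $D(x,y)=(e^{y_1}x,y)$ has log-Jacobian $ay_1$, which satisfies ($*$) with $\chi=x_1$. Theorem~\ref{thm:volume} gives the count $3\cdot3162+2$.
\end{proof}

\begin{remark}[Rough Profiles Are Necessary]\label{rem:smooth}
Fix $N$. The Taylor polynomial of degree $k$ at the origin of a composition of $N$ smooth layers depends smoothly on $O(k^{d-1})$ parameters. Those of diffeomorphisms form a space of dimension of order $k^d$. So no fixed number of smooth layers represents all smooth diffeomorphisms.
\end{remark}

\section{Consequences for Anisotropic Dilation}\label{sec:dilations}

\subsection{Dilations and Twists}

Let $s:\mathbb S^{d-1}\to\R^{d-1}\cup\{\infty\}$ be stereographic projection. A \emph{twist} is a map
$$ru\mapsto r\,s^{-1}\bigl(\lambda(r)s(u)+v(r)\bigr),$$
where $\lambda(r)>0$ and $v(r)\in\R^{d-1}$ are Borel functions of the radius. Like dilations, twists form a group and have explicit inverses. The Jacobian of a twist is the $(d-1)$th power of its conformal factor on the sphere, and contains no derivative of $\lambda$ or $v$.

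\begin{theorem}[Bounded Generation and Transitivity]\label{thm:twist}
Let $d\ge2$. Every transformation of $\R^d$ is an alternating composition of fewer than $10^4$ twists and anisotropic dilations with Borel profiles. For every star body $K$ and every almost everywhere positive density $p$, some such composition $T$ carries $p$ exactly to $p_K$, so that \eqref{eq:energy} holds almost everywhere.
\end{theorem}

\begin{proof}
The chart $ru\mapsto(x,y)=(s(u),\log r)\in\R^{d-1}\times\R$ is a transformation. In this chart, the $\sV$ shears are exactly the anisotropic dilations. The $\sH$ shears and the map $(x,y)\mapsto(e^yx,y)$ are twists. Apply Theorem~\ref{thm:all} and merge adjacent factors of the same kind. For the second claim, (F1) gives an isomorphism from $p\,\mathrm dz$ to $p_K\,\mathrm dz$. It is a transformation because both densities are positive.
\end{proof}

\subsection{Continuous Profiles and Movable Centers}

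For $c\in\R^d$, let $\Tcal_{c,g}(z)=c+\Tcal_g(z-c)$. Let $\mathcal F_n$ be the set of compositions of $n$ such maps, with arbitrary centers and with profiles that are positive and continuous, as in \cite{NL}.

\begin{theorem}[Linearly Many Dilations Are Necessary and Sufficient]\label{thm:centers}
Let $d\ge2$ and fix a star body $K$.
\begin{enumerate}
\item[(a)] Every transformation is a limit, for $\Rightarrow$, of maps in $\mathcal F_{30d+5}$. Hence the images of $p_K$ under these maps are dense in total variation among all densities.
\item[(b)] The images of $p_K$ under $\mathcal F_d$ are not dense, even if Borel profiles are allowed.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:conv} throughout (a). Consider a coordinate shear $z\mapsto z+f(z_{-i})e_i$, where $z_{-i}$ omits the $i$th coordinate and $f$ is continuous with compact support. Put $c=-Re_i$. Let $g(u)=1+R^{-1}f(Ru_{-i}/u_i)$ for $u_i>0$, and $g(u)=1$ otherwise. For large $R$ this profile is positive and continuous, and for $z_i>-R$,
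$$\Tcal_{c,g}(z)=z+f\Bigl(\frac{Rz_{-i}}{R+z_i}\Bigr)\Bigl(e_i+\frac zR\Bigr).$$
As $R\to\infty$, these maps tend to the shear and their Jacobians tend to one. Approximating $f$ in measure shows that every Borel coordinate shear lies in the closure of $\mathcal F_1$.

Take $(a,b)=(d-1,1)$. A flow of type $\mathsf w$ is then a product of $11+10(d-1)=10d+1$ coordinate shears. By Lemma~\ref{lem:disc} and Corollary~\ref{cor:approx}, every volume-preserving transformation is a limit of such flows.

Now let $D=\Tcal_g$ with $g(u)=(1+u_1)/(1-u_1)$. Its log-Jacobian satisfies ($*$), with $\chi=\|\cdot\|_2$ and a partition into annuli. Truncating $g$ shows that $D$ lies in the closure of $\mathcal F_1$. Theorem~\ref{thm:all} gives the count $3(10d+1)+2$. The claim about densities follows from (F1), since positive densities are dense.

For (b), any $d$ centers lie in a hyperplane $\{\ell=0\}$, with $\ell$ a nonzero affine function. A dilation centered on it multiplies $\ell$ by $g$ and has Jacobian $g^d$. So it preserves the hyperbolic volume $|\ell(z)|^{-d}\mathrm dz$. If $q$ is the image of $p_K$ under a composition of such maps, the law of $q|\ell|^d$ under $q$ therefore equals the law of $p_K|\ell|^d$ under $p_K$.

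Suppose such densities $q_n$ converge to $p$ in $L^1$. Normalize the coefficients of the corresponding $\ell_n$, and pass to a subsequence with $\ell_n\to\ell\ne0$. Then the law of $\log p+d\log|\ell|$ under $p$ equals that of $\log p_K+d\log|\ell|$ under $p_K$, which has a finite first moment.

Choose $p$ radial and supported in $\{1\le\|z\|_2\le2\}$, with $\int p|\log p|=\infty$. The one-dimensional marginals of the uniform law on a sphere have densities in $L^{3/2}$, so $\log|\ell|$ is $p$-integrable for every $\ell\ne0$. This $p$ is therefore not such a limit.
\end{proof}

\section{Conclusion}

The restrictions on the orbit of a single anisotropic dilation do not persist under composition. Together with twists, a dimension-free number of dilations produces every change of variables, and hence every positive density. The same is true of affine coupling layers for any splitting of the coordinates.

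Like Kolmogorov's theorem, these are results about representation. The profiles are only Borel, and the proof gives no efficient way to compute or learn them. It also says nothing about the landscape of the resulting variational problems. We leave open the least possible constant in Theorem~\ref{thm:volume}, the transformations that can be factored with continuous profiles, and whether dilations about finitely many centers, without twists, realize every transformation exactly on a bounded set.

\begin{thebibliography}{99}
\bibitem{AK} M.~Ab\'ert and T.~Keleti. Shuffle the plane. \emph{Proc. Amer. Math. Soc.}, 130, 2002.
\bibitem{ALCZL} A.~\'Alvarez-L\'opez, J.~Cheng, L.~Zhang, and Q.~Li. Point interpolation and distributional universality in flow-based generative models. arXiv:2611.04207, 2026.
\bibitem{Anderson} R.~D. Anderson. The algebraic simplicity of certain groups of homeomorphisms. \emph{Amer. J. Math.}, 80, 1958.
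\bibitem{BC} M.~Ben-Or and R.~Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM J. Comput.}, 21, 1992.
\bibitem{Catalytic} H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff, and F.~Speelman. Computing with a full memory: catalytic space. \emph{STOC}, 2014.
\bibitem{Spline} Diffeomorphic neural maps with rational quadratic spline couplings. arXiv:2612.24616, 2026.
\bibitem{NICE} L.~Dinh, D.~Krueger, and Y.~Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516, 2014.
\bibitem{RealNVP} L.~Dinh, J.~Sohl-Dickstein, and S.~Bengio. Density estimation using Real NVP. \emph{ICLR}, 2017.
\bibitem{Draxler} F.~Draxler, S.~Wahl, C.~Schn\"orr, and U.~K\"othe. On the universality of volume-preserving and coupling-based normalizing flows. \emph{ICML}, 2024.
\bibitem{Galvin} F.~Galvin. Generating countable sets of permutations. \emph{J. London Math. Soc.}, 51, 1995.
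\bibitem{Kahane75} J.-P. Kahane. Sur le th\'eor\`eme de superposition de Kolmogorov. \emph{J. Approx. Theory}, 13, 1975.
\bibitem{Kahane85} J.-P. Kahane. \emph{Some Random Series of Functions}. Cambridge University Press, second edition, 1985.
\bibitem{KMR} F.~Koehler, V.~Mehta, and A.~Risteski. Representational aspects of depth and conditioning in normalizing flows. \emph{ICML}, 2021.
\bibitem{Kolmogorov} A.~N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR}, 114, 1957.
\bibitem{Komjath} P.~Komj\'ath. Five degrees of separation. \emph{Proc. Amer. Math. Soc.}, 130, 2002.
\bibitem{LOSC} O.~Leong, E.~O'Reilly, Y.~S. Soh, and V.~Chandrasekaran. Optimal regularization for a data source. arXiv:2212.13597.
\bibitem{NL} C.~Newman and O.~Leong. The geometry of anisotropic dilation for optimal regularization. arXiv:2610.09310, 2026.
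\bibitem{Paeth} A.~W. Paeth. A fast algorithm for general raster rotation. \emph{Graphics Interface}, 1986.
\bibitem{Pettis} B.~J. Pettis. On continuity and openness of homomorphisms in topological groups. \emph{Ann. of Math.}, 52, 1950.
\bibitem{Rokhlin} V.~A. Rokhlin. On the fundamental ideas of measure theory. \emph{Mat. Sbornik}, 25, 1949.
\bibitem{Teshima} T.~Teshima, I.~Ishikawa, K.~Tojo, K.~Oono, M.~Ikeda, and M.~Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. \emph{NeurIPS}, 2020.
\end{thebibliography}

\section{Appendix}

\subsection{Additional Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
For the first claim we may pass to subsequences and assume convergence almost everywhere. If $h$ is continuous with compact support, then $U_{T_n}h\to U_Th$ almost everywhere, and all these functions have the same $L^1$ norm. Scheff\'e's lemma gives convergence in $L^1$, which extends to all $h$ by density. Composition and inversion of surjective isometries are strongly continuous.

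If $Q$ has density $q$, then $T_\#Q$ has density $U_{T^{-1}}q$. This gives convergence in total variation. Finally, for every cube $c$,
$$\int_{T^{-1}(c)\setminus T_n^{-1}(c)}J_T\le\|U_{T_n}1_c-U_T1_c\|_1\to0 .$$
Up to small measure, a bounded set is covered by finitely many sets $T^{-1}(c)$ with $c$ as small as we please. Since $J_T>0$, local convergence in measure follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
The sets $E_c=\Phi^{-1}(c)$, indexed by $m$-cubes $c$, partition $E$ and satisfy $|E_c|\le|c|$. Finitely many of them cover $E$ up to measure less than $\eps/2$. For large $p$, approximate these by disjoint unions $E_c'$ of $p$-cubes of $E$, with total error less than $\eps/2$. After discarding a few cubes, we may also require $|E_c'|\le|c|$. Let $\varphi$ send the cubes of $E_c'$ to distinct $p$-cubes of $c$, and the remaining $p$-cubes of $E$ to distinct unused cubes.
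\end{proof}

\end{document}
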